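# Bounding the number of log-concave components in a mixture via the k-means elbow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how pronounced an elbow at $K+1$ clusters can be when the population is a mixture of only $K$ log-concave components, with arbitrary weights and overlap. In one dimension we show that the $(K+1)$st center divides the population k-means error by at most 5. In any dimension, the squared Wasserstein distance from such a mixture to a distribution with $K+1$ atoms is at least $2/9$ times the cost of the cheapest merger of two atoms. It follows that the error is divided by at most $11/2$. The constants 5 and $2/9$ are best possible for every $K\ge 2$. Whether 5 is also correct in higher dimensions is left open. We also obtain a finite sample test for the number of components.

## 1 Introduction

The number of clusters in a dataset is often read off a plot of the within cluster sum of squares $W_k$ against $k$. A large drop from $W_K$ to $W_{K+1}$ is taken to mean that $K$ groups are not enough. This inference is justified only if a population with $K$ groups could not have produced the same drop.

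Tibshirani, Walther & Hastie (2001) settled the case $K=1$ in their work on the Gap statistic. They model a group by a log-concave distribution and show that, on the line, the uniform is least favorable: a second center divides the error by at most 4. Their procedure goes on to compare 2 clusters with 3, 3 with 4, and so on, but their theory concerns a single component. For the later comparisons they suggest, as a topic for research, a reference distribution made of $K$ separate uniforms.

In this paper we ask which mixture of $K$ log-concave components best imitates $K+1$ clusters. Since components may overlap and share centers, it is not obvious that there is any bound free of $K$. We show that there is one, and that it is also free of the dimension. On the line the worst case is a uniform with a heavy point mass at its midpoint, and the factor 4 becomes 5.

## 2 Mixtures and mergers

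Let $\mathcal S^p$ be the set of log-concave distributions on $\mathbf R^p$, including degenerate ones. Let $\mathcal S^p_K$ be the set of mixtures of at most $K$ members of $\mathcal S^p$. The population version of $W_k/n$ is

$$\mathrm{MSE}_X(k)=\inf_{c_1,\dots,c_k}\mathrm E\min_j\|X-c_j\|^2 .$$

The single-component result quoted above is

$$\inf_{X\in\mathcal S^1}\frac{\mathrm{MSE}_X(2)}{\mathrm{MSE}_X(1)}=\frac14 . \tag{1}$$

Here and below, infima are over distributions with a positive denominator.

We describe a clustering into $K+1$ groups by a random vector $Y$, defined jointly with $X$, which takes distinct values $c_1,\dots,c_{K+1}$ with probabilities $P_1,\dots,P_{K+1}>0$. Set

$$\Lambda(Y)=\min_{i\ne j}\frac{P_iP_j}{P_i+P_j}\,\|c_i-c_j\|^2 . \tag{2}$$

This is the cost of the cheapest merger in the sense of Ward (1963), and it equals $\mathrm{MSE}_Y(K)$. If each $c_j$ is the mean of its cluster, then carrying out that merger shows

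$$\mathrm{MSE}_X(K)\le \mathrm E\|X-Y\|^2+\Lambda(Y). \tag{3}$$

So our task is to bound $\Lambda(Y)$ by a multiple of the within cluster error.

## 3 The least favorable mixture

If $K$ uniform components lie far apart, an extra center splits one of them and divides the error by at most 4. Overlapping components can do more.

Take Lebesgue measure on $[-3/2,3/2]$ and add a very large point mass at 0. We omit the normalization, which cancels in ratios. The centers $-1,0,1$ give error $1/4$. With only two centers, the point mass holds one of them at 0, and the other can serve only half of the interval. The error is then $9/8+1/8=5/4$ in the limit. Our first theorem says that no univariate mixture is worse, however many components it has.

**Theorem 1** *Let $p=1$. Then for all $K\ge2$*

$$\inf_{X\in\mathcal S^1_K}\frac{\mathrm{MSE}_X(K+1)}{\mathrm{MSE}_X(K)}=\frac15 . \tag{4}$$

In terms of the univariate population Gap curve with uniform reference, $g(k)=-\log\{k^2\mathrm{MSE}_X(k)/\mathrm{MSE}_X(1)\}$, the supremum of $g(K+1)-g(K)$ under $K\ge2$ components is $\log 5-2\log(1+1/K)$.

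The next theorem holds in every dimension and for any clustering method. The centers need not be cluster means, and the assignment may be random.

**Theorem 2** *Let $p\ge1$, $K\ge1$ and $X\in\mathcal S^p_K$. If $Y$ takes $K+1$ values, then*

$$\mathrm E\|X-Y\|^2\ge\tfrac29\,\Lambda(Y). \tag{5}$$

*The constant $2/9$ is best possible for every $p\ge1$ and $K\ge2$. Consequently*

$$\mathrm{MSE}_X(K)\le\tfrac{11}2\,\mathrm{MSE}_X(K+1). \tag{6}$$

Thus $K$ log-concave components can approximate $K+1$ atoms, in squared Wasserstein distance, at most $9/2$ times better than $K$ atoms can. Since $\mathcal S^p_K$ grows with $K$, both theorems also bound every later step of the error curve.

The proofs use only a weak form of concavity, described in Section 7. They apply without change if some components are multivariate $t$ with at least 3 degrees of freedom.

## 4 Inference on the number of components

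The theorems suggest reporting the last large drop in $W_k$, the optimal k-means sum of squares. Fix $k_{\max}$ and a threshold $\theta>11/2$, or $\theta>5$ if $p=1$. Let $\hat k$ be the largest $k\in\{2,\dots,k_{\max}\}$ with $W_{k-1}>\theta W_k$, and let $\hat k=1$ if there is none.

**Corollary** *For independent observations from $X\in\mathcal S^p_K$, almost surely $\hat k\le K$ for all large $n$. If also $2\le K\le k_{\max}$ and $\mathrm{MSE}_X(K-1)>\theta\,\mathrm{MSE}_X(K)$, then almost surely $\hat k=K$ for all large $n$.*

Because (5) allows arbitrary centers, it also gives a test whose level is guaranteed at every sample size.

*Testing whether there are at least $k$ components*

1. Split the sample in two. From the first part choose distinct centers $c_1,\dots,c_k$, a rule $Y(x)$ assigning each point to a center, and a compact convex set $B$. Let $R^2=\sup_{x\in B}\|x-Y(x)\|^2$.

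2. Keep the $N$ points of the second part that fall in $B$. Compute their cluster proportions $\hat P_j$ and the average $\hat D$ of $\|x-Y(x)\|^2$. Put $\eta=[\log((k+1)/\alpha)/(2N)]^{1/2}$.

3. Reject the hypothesis $X\in\mathcal S^p_{k-1}$ if $N>0$, all $\hat P_j>\eta$, and
$$\min_{i\ne j}\frac{\|c_i-c_j\|^2}{(\hat P_i-\eta)^{-1}+(\hat P_j-\eta)^{-1}}>\frac92(\hat D+R^2\eta).$$

To see that the level is at most $\alpha$, condition on the first part and on $N$. The law of $X$ given $X\in B$ is again in $\mathcal S^p_{k-1}$. For this law, Hoeffding's inequality shows that with probability at least $1-\alpha$ we have $P_j\ge\hat P_j-\eta$ for all $j$ and $\mathrm E\|X-Y\|^2\le\hat D+R^2\eta$. On that event, rejection would contradict (5).

Linear images of log-concave mixtures are log-concave mixtures. One may therefore first project onto the affine span of the centers, which removes noise in the other directions.

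## 5 Other approaches

Much of the work on calibrating clusters takes a single component as the null model. This includes the Gap statistic, the Gaussian test of Liu et al. (2008) and the test of log-concavity of Walther (2002). Pérez-Reche (2026) examines the elbow at every $k$, again against unstructured reference data. Boedihardjo & Xie (2026) bound the distance between the means of two distributions whose mixture is log-concave, which is a statement of the same kind as (1). Maitra et al. (2012) allow several clusters under the null, taking them to be spherical or ellipsoidal, and use the bootstrap.

In the algorithms literature, Ostrovsky et al. (2012) use a small ratio $W_k/W_{k-1}$ as the definition of a well clustered dataset. Our results show that a population ratio below $2/11$ forces at least $k$ log-concave components.

Bhattacharyya et al. (2020) recover the number of clusters under a separation condition and an anti-concentration condition that log-concave densities satisfy. They also show that an elbow rule can fail for well separated Gaussians. Our bounds need no separation, but they are one-sided. Donoho (1988) explains why one-sided statements are natural for such functionals.

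## 6 Discussion

For $p\ge2$ and $K\ge2$ we have not determined the largest possible elbow. The example and (6) place it between 5 and $11/2$, and we expect that it is 5. Since (5) is sharp, closing the gap must use the fact that the centers are cluster means. On the line we do this by moving two centers apart, away from everything between them. In higher dimensions other centers may lie to the side, and the argument does not carry over.

The procedures of Section 4 guard against all log-concave mixtures, and so they are conservative. For $k$ equally weighted univariate normal components with unit variance and spacing $\Delta$, the generating labels violate the bound for $k-1$ components only when $\Delta>3\sqrt k$. A small drop in $W_k$ is not evidence against a further component.

## 7 Proofs

We work with finite measures, without normalizing. Let $\mathcal T$ be the class of finite measures that are $(-1/3)$-concave in the sense of Borell (1975). It contains the log-concave measures, and it is closed under affine maps and restriction to convex sets. On the line it consists of the point masses and the densities $h^{-4}$ with $h$ positive and convex on an interval. A *needle* is a measure on a compact segment with density $\ell^{-4}$, where $\ell$ is positive and affine.

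We use the following form of the localization method of Lovász & Simonovits (1993). It is due to Fradelizi & Guédon (2004); see also Theorem 3.1 and the proof of Theorem 1.2 in Bobkov & Melbourne (2014).

> If $\nu\in\mathcal T$ has compact support and two continuous functions have positive $\nu$-integrals, then there is a needle or a point mass under which both have positive integrals.

Consider a finite joint measure for $(X,Y)$, with $X$-marginal $\nu\in\mathcal T$ and with $Y$ taking finitely many values. Given two of these values $c_1,c_2$ and numbers $r_1,r_2>0$, write

$$m_j=\text{mass of }\{Y=c_j\},\qquad t_j=m_jr_j^2,\qquad D=\int\|X-Y\|^2 .$$

We will bound $D$ below by $\Phi(t_1,t_2)$, where $\Phi$ is either $\frac29\min(t_1,t_2)$ or

$$\Psi(t_1,t_2)=\tfrac89\big(t_1^{-1/2}+t_2^{-1/2}\big)^{-2}.$$

Both are nondecreasing, homogeneous of degree one, and zero if an argument is zero. Also $\Psi(t,t)=2t/9$.

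*It is enough to prove such a bound for needles.* Suppose it fails. Then $t_j>a_jD$ for $j=1,2$, where $a_j=t_j/\Phi(t_1,t_2)$, so that $\Phi(a_1,a_2)=1$. These are two strict inequalities for $\nu$-integrals. They persist if we restrict $\nu$ to a large ball and approximate the conditional probabilities of $Y$ given $X=x$ by continuous ones. By localization they hold for a needle, since a point mass can be replaced by a short uniform segment. That needle also violates the bound.

We will also use Hölder's inequality in the form

$$\sum w_iv_i^3\ge\Big(\sum v_i\Big)^3\Big(\sum w_i^{-1/2}\Big)^{-2},\qquad w_i>0,\ v_i\ge0. \tag{7}$$

**Lemma 1** *Let $\nu$ be a needle on $\mathbf R$, divided into intervals carrying fractions $\pi_i$ of its mass, and let $Y$ be constant on each interval. Then for every affine function $Z$,*

$$\int(Z-Y)^2d\nu\ \ge\ \Big(\sum\pi_i^{1/3}\Big)^{-3}\min_c\int(Y-c)^2d\nu .$$

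**Proof.** For an interval $I$ let $V(I)=\min_c\int_I(x-c)^2d\nu$ and $q(I)=\int_I\ell^{-2}$. If $u$ is a primitive of $\ell^{-2}$, then $u(x')-u(x)=(x'-x)/\{\ell(x)\ell(x')\}$. Hence

$$\nu(I)V(I)=\tfrac12\iint_{I\times I}(x-x')^2\,d\nu\,d\nu=\tfrac12\iint(u-u')^2\,du\,du'=q(I)^4/12 .$$

Let $q_i$ be the fraction of $q$ in the $i$th interval. The within-interval share of the variance of $x$ is then $\sum q_i^4/\pi_i$. By Hölder's inequality this is at least $(\sum\pi_i^{1/3})^{-3}$. So the squared correlation of $x$ and $Y$ is at most $1-(\sum\pi_i^{1/3})^{-3}$, which is the assertion. □

**Lemma 2** *Let $p=1$, $\nu\in\mathcal T$, and let $Y$ take only the values $c_1=-r_1$, $0$ and $c_2=r_2$. Then $D\ge\Psi(t_1,t_2)$.*

**Proof.** We may assume that $\nu$ is a needle and $t_1,t_2>0$. The monotone coupling minimizes $D$ for given marginals, so we may take $Y$ to be a nondecreasing function of $x$. Let $\pi_1,\pi_0,\pi_2$ be the fractions of mass at its three values. Put $S=t_1+t_2$ and $G=\sqrt{t_1t_2}$. Then

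$$\min_c\int(Y-c)^2=S\pi_0+\big(\sqrt{t_1\pi_2}+\sqrt{t_2\pi_1}\big)^2\ \ge\ S\pi_0+\frac{G^2}{S}\big(\pi_1^{1/3}+\pi_2^{1/3}\big)^3,$$

by Hölder's inequality and $1/t_1+1/t_2=S/G^2$. Lemma 1 and (7) now give

$$D\ge\big(S^{-1/2}+S^{1/2}/G\big)^{-2}=\frac{G^2S}{(S+G)^2}\ge\frac89\,\frac{G^2}{S+2G}=\Psi(t_1,t_2).$$

The last inequality holds because $9S(S+2G)-8(S+G)^2=(S-2G)(S+4G)\ge0$. □

The next lemma allows any number of other centers, in any dimension.

**Lemma 3** *Let $\nu\in\mathcal T$. Suppose that $\|c_1-c_2\|^2\ge r_1^2+r_2^2$, and that $\|c-c_j\|\ge r_j$ for $j=1,2$ and every other value $c$ of $Y$. Then $D\ge\frac29\min(t_1,t_2)$. If $p=1$, then $D\ge\Psi(t_1,t_2)$.*

**Proof.** We may assume that $\nu$ is a needle and $m_1,m_2>0$.

*Step 1: moving $c_1$ and $c_2$ onto the line.* Use coordinates along and perpendicular to the needle. Write $X=(x,0)$, $c_j=(z_j,h_j)$, and $c=(z,h)$ for any other value of $Y$. Put $\rho_j^2=r_j^2-4\|h_j\|^2$.

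If $\rho_j^2\le0$ for some $j$, then $D\ge m_j\|h_j\|^2\ge t_j/4$ and we are done. Otherwise use $\|h_1-h_2\|^2\le2\|h_1\|^2+2\|h_2\|^2$ and $\|h-h_j\|^2\le\frac43\|h\|^2+4\|h_j\|^2$ to obtain

$$(z_2-z_1)^2\ge\rho_1^2+\rho_2^2,\qquad (z-z_j)^2+\tfrac43\|h\|^2\ge\rho_j^2 . \tag{8}$$

Replacing $c_j$ by $(z_j,0)$ lowers the cost to $D'=D-\sum m_j\|h_j\|^2$. Put $\tau_j=m_j\rho_j^2$. Since $\frac29t_j\le\frac29\tau_j+m_j\|h_j\|^2$, it suffices to prove the two bounds with $D',\tau_j$ in place of $D,t_j$, assuming only (8). When $p=1$ nothing has changed. Take $z_1<z_2$.

*Step 2: simplifying the assignment.* Call mass *stray* if it is assigned to neither $z_1$ nor $z_2$. Wherever stray mass costs at least $\min_j(x-z_j)^2$ per unit, reassign it to the nearer $z_j$. This does not increase $D'$ or decrease either $\tau_j$. If $p>1$, next decrease one $\rho_j$ so that $\tau_1=\tau_2$. This preserves (8) and $\min(\tau_1,\tau_2)$.

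The remaining stray mass satisfies

$$|x-z_j|\ge\rho_j/2,\qquad j=1,2. \tag{9}$$

Indeed, with $d=|x-z_j|$ and $e=|x-z|$ we have $e^2+\|h\|^2<d^2$. So (8) gives $\rho_j^2\le(d+e)^2+\frac43(d^2-e^2)\le4d^2$.

Now discard the stray mass to the right of $z_2$. Move the rest of the mass there monotonically to the left, until it fills $\nu$ on an initial part of $(z_2,\infty)$. This brings it closer to both $z_1$ and $z_2$. Do the same to the left of $z_1$. The new $X$-marginal is the restriction of $\nu$ to an interval, so it is a needle. All its stray mass lies in $[z_1,z_2]$.

To bound the cost of that mass we use the following implication, valid for any choice of origin on the line and any $\sigma$:

$$z^2+\tfrac43\|h\|^2\ge\sigma^2+2\lambda z\ \text{ at }\lambda=\tfrac43x\quad\Longrightarrow\quad(x-z)^2+\|h\|^2\ge x^2+\tfrac34\sigma^2 . \tag{10}$$

The inequality on the left is affine in $\lambda$, so it holds on an interval whenever it holds at the endpoints.

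*Step 3: the case $z_2-z_1\ge\rho_1+\rho_2$.* Let $F=[z_1+\rho_1,\,z_2-\rho_2]$. Put the origin at the right end of $F$ and take $\sigma=0$. The left inequality in (10) holds at $\lambda=0$, and at $\lambda=\rho_2$ by (8). By (9), stray mass to the right of $F$ has $x\le\rho_2/2$, so it costs at least $\mathrm{dist}(x,F)^2$. The same holds to the left of $F$.

We may therefore assign stray mass to the nearest point of $F$. Pass to the monotone coupling, and once more assign the middle interval to the nearest points of $F$. Let $f_1\le f_2$ be the extreme values of $Y$ on the middle interval. If that interval is empty, take any $f_1=f_2$ in $F$. Then $f_1-z_1\ge\rho_1$ and $z_2-f_2\ge\rho_2$. If $f_1=f_2$, Lemma 2 gives $D'\ge\Psi(\tau_1,\tau_2)$.

If $f_1<f_2$, then $Y=x$ on $[f_1,f_2]$, and we cut this piece out. By reflection assume that $\ell$ has slope $\ell'\ge0$, and let $\gamma=\{\ell(f_1)/\ell(f_2)\}^{4/3}\le1$. On the left part subtract $f_1$ from $x$ and $Y$. On the right part subtract $f_2$ from both, multiply both by $\gamma$, and multiply the measure by $\gamma^{-2}$.

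These operations preserve the cost. They also preserve $m_1(f_1-z_1)^2$ and $m_2(z_2-f_2)^2$, which become the $t_1$ and $t_2$ of Lemma 2. The joined density is $(\ell(f_1)+\ell'x)^{-4}$ for $x<0$ and $(\ell(f_1)+\gamma^{-1/4}\ell'x)^{-4}$ for $x>0$, so it belongs to $\mathcal T$. Lemma 2 again gives $D'\ge\Psi(\tau_1,\tau_2)$.

*Step 4: the case $z_2-z_1<\rho_1+\rho_2$.* Form the triangle with base $[z_1,z_2]$ and sides $\rho_1,\rho_2$. By (8) its apex angle has cosine $-\omega$ with $0\le\omega<1$. Let $\sigma$ be its height, put the origin at the foot of the altitude, and write $z_1=-y_1$, $z_2=y_2$. Then

$$\rho_j^2=y_j^2+\sigma^2,\qquad y_1y_2-\sigma^2=\omega\rho_1\rho_2,\qquad\sigma^2=\frac{(1-\omega^2)\rho_1^2\rho_2^2}{(z_2-z_1)^2}\le\frac{2(1-\omega)}{\rho_1^{-2}+\rho_2^{-2}} . \tag{11}$$

By (8), the left inequality in (10) holds at $\lambda=-y_1$ and $\lambda=y_2$. By (9), stray mass lies in $[-y_1/2,y_2/2]$. So it costs at least $x^2+\frac34\sigma^2$ per unit.

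Give the stray mass the value $Y=0$ and pass to the monotone coupling. This produces three intervals, with masses $m_1,m_0,m_2$ and fractions $\pi_1,\pi_0,\pi_2$. Let $u_1,u_2$ be the residuals of the indicators of the two end intervals, after least squares regression on the affine functions. With $L^2$ norms on the needle,

$$D'\ge\|y_2u_2-y_1u_1\|^2+\tfrac34\sigma^2m_0,\qquad\|u_1+u_2\|^2\le m_0(1-\pi_0).$$

Add and subtract $\sigma^2\|u_1+u_2\|^2$, and expand using (11). This gives

$$D'\ge\omega\|\rho_2u_2-\rho_1u_1\|^2+(1-\omega)\sum_{j=1}^2\rho_j^2\|u_j\|^2-\sigma^2m_0\big(\tfrac14-\pi_0\big). \tag{12}$$

The first squared norm is at least $\Psi(\tau_1,\tau_2)$, by Lemma 2 applied to an affine image of the needle.

For the second term let $\phi(\pi)=b/(a+b)$, where $a=\pi^{1/3}$ and $b=(1-\pi)^{1/3}$. Lemma 1 with two intervals gives $\|u_j\|^2\ge m_j\phi(\pi_j)^3$. We have $\phi(\pi)+\phi(1-\pi)=1$. Also $\phi'=-\frac13\{ab(a+b)\}^{-2}\le-\frac13$, since $ab(a+b)\le a^3+b^3=1$. Hence $\phi(\pi_1)+\phi(\pi_2)\ge1+\pi_0/3$, and (7) yields

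$$\sum_j\rho_j^2\|u_j\|^2\ge\tfrac98(1+\pi_0)\,\Psi(\tau_1,\tau_2). \tag{13}$$

If $p=1$, no other value of $Y$ lies in $[z_1,z_2]$, so Step 2 leaves $m_0=0$. Then (12) and (13) finish the proof. They also finish it if $\pi_0\ge1/4$.

In the remaining case $\tau_1=\tau_2=\tau$ and $\pi_0<1/4$. By (11),

$$\sigma^2m_0\le2(1-\omega)\tau\,\frac{\pi_0}{1-\pi_0}\le\tfrac83(1-\omega)\tau\pi_0 .$$

Therefore

$$D'-\tfrac29\tau\ge(1-\omega)\,\tau\,\big(\tfrac1{36}-\tfrac5{12}\pi_0+\tfrac83\pi_0^2\big)\ge0,$$

because the quadratic has negative discriminant. □

Both theorems use the following notation. Given $X\in\mathcal S^p_K$ and $Y$ with $K+1$ values, put $\Lambda=\Lambda(Y)$ and $r_j^2=\Lambda/P_j$. By (2), $\|c_i-c_j\|^2\ge r_i^2+r_j^2$ for all $i\ne j$, so Lemma 3 applies to every pair of clusters. Split the joint law into $K$ parts, one for each weighted component, keeping the conditional law of $Y$ given $X$. Let $D^a$ and $t_j^a$ be the values of $D$ and $m_jr_j^2$ for part $a$. Then

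$$\sum_aD^a=\mathrm E\|X-Y\|^2,\qquad\sum_at_j^a=\Lambda\quad\text{for every }j. \tag{14}$$

**Proof of Theorem 1.** Any $K+1$ centers divide the line into intervals, and replacing the centers by the interval means does not increase the error. If an interval has probability zero, $K$ centers do as well. By (3) it therefore suffices to show that $\Lambda\le4\,\mathrm E(X-Y)^2$ when $Y$ is given by intervals $I_1,\dots,I_{K+1}$ with means $c_1<\dots<c_{K+1}$.

Suppose instead that $\Lambda>4\sum_aD^a$. Say that component $a$ is *heavy* in cluster $j$ if $t_j^a>4D^a$. By (14), every cluster has a heavy component.

*Claim A. If a component is heavy in two clusters, then the sum of any three of its $t_j$ is at most $12D$.*

By Lemma 3 we have $D>0$, so scale the mass to make $D=1$. The lemma then gives $t_i^{-1/2}+t_j^{-1/2}\ge\sqrt{8/9}>0.94$ for $i\ne j$. If $t_i,t_j>4$, convexity shows that $4^{-1/2}+(t_i+t_j-4)^{-1/2}>0.94$. Hence

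$$t_i+t_j<9.2 . \tag{15}$$

Let $u,v,w$ be the three largest $t_j$, in the left to right order of their intervals. The component is not a point mass, so it has a density. Cut it at a point of the middle interval that leaves a fraction $s=u/(u+w)$ of that interval's mass on the left. Lemma 3, applied to the two pieces, gives

$$1\ge\Psi(u,sv)+\Psi(w,(1-s)v)=\Psi(u+w,v).$$

That is,

$$v^{-1/2}+(u+w)^{-1/2}>0.94 . \tag{16}$$

Suppose $u+v+w>12$. If $v>4$, then $v$ and $u+w$ both exceed 4 and one of them exceeds 6. The left side of (16) is then below $4^{-1/2}+6^{-1/2}<0.91$. If $v\le4$, then $u,w>4$, and (15) gives $v>2.8$. The left side of (16) is then below

$$v^{-1/2}+(12-v)^{-1/2}\le2.8^{-1/2}+9.2^{-1/2}<0.93 .$$

Both cases contradict (16), which proves Claim A.

Call a cluster *owned* if some component is heavy in it and in no other. Suppose three clusters were not owned. Each component would contribute at most $12D^a$ to these three: by Claim A if it is heavy in two clusters, and by the definition of heavy otherwise. Then (14) would give $3\Lambda\le12\sum_aD^a$, contrary to assumption. So at least $K-1$ clusters are owned, by distinct components.

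The other two clusters $i<j$ each need a heavy component, and only one component remains. Hence *every component is heavy in both of $i,j$ or in neither.*

For a component $\nu$ put

$$S=t_i+t_j,\qquad M=r_j\int_{I_j}(x-c_j)\,d\nu-r_i\int_{I_i}(x-c_i)\,d\nu .$$

*Claim B. If a component is heavy in both of $i,j$ or in neither, then $S/2+M\le4D$.*

If $D=0$, Lemma 3 rules out being heavy in both, so $S=M=0$. Otherwise scale to $D=1$. Restrict $\nu$ to $I_i\cup\dots\cup I_j$. For $\epsilon>0$, move $c_i$ to $c_i-\epsilon r_i$ and $c_j$ to $c_j+\epsilon r_j$, keeping the assignment. All other centers in use lie between these two. So Lemma 3 applies with radii $(1+\epsilon)r_i$ and $(1+\epsilon)r_j$, and gives

$$1-2\epsilon M+\epsilon^2S\ge(1+\epsilon)^2\,\Psi(t_i,t_j). \tag{17}$$

If $S\le4$, take $\epsilon=1/2$. Then $S/2+M\le1+3S/4\le4$.

If $S>4$, write $S=4+y^2$ with $y>0$. Both $t_i$ and $t_j$ lie between $4$ and $y^2$, so by convexity

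$$\Psi(t_i,t_j)\ge\Psi(4,y^2)=\frac{32y^2}{9(2+y)^2}\ge\frac{16(S-4)}{9S}\ge\frac{(S-4)(16-S)}{36}=:\psi .$$

Here we used $(2+y)^2\le2S$ and $S(16-S)\le64$. Either $S\le8$ or (15) applies, so $\epsilon=(10-S)/(S+8)$ is positive. Since $1-\psi=(10-S)^2/36$ and $S-\psi=(S+8)^2/36$, inequality (17) gives

$$M\le\frac{1-\psi}{2\epsilon}+\frac{\epsilon(S-\psi)}2-\psi=\frac{(10-S)(S+8)}{36}-\psi=4-\frac S2 .$$

This proves Claim B.

Now sum Claim B over the components. The terms $S/2$ sum to $\Lambda$ by (14). The terms $M$ sum to zero, because $c_i$ and $c_j$ are cluster means. So $\Lambda\le4\sum_aD^a$, a contradiction. Hence the infimum in (4) is at least $1/5$.

For the reverse inequality take Lebesgue measure on $[-3/2,3/2]$, and add point masses of size $m$ at the $K-1$ points $0,10,20,\dots$. Centers at these points and at $\pm1$ give error $1/4$. As $m\to\infty$, any $K$ centers with bounded error must include one within $O(m^{-1/2})$ of each point mass. The least error with $K$ centers therefore tends to

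$$\min_c\int_{-3/2}^{3/2}\min\{x^2,(x-c)^2\}\,dx=\frac54 . \qquad □$$

**Proof of Theorem 2.** By Lemma 3, each component has $t_j^a>\frac92D^a$ for at most one $j$. There are $K$ components and $K+1$ clusters, so some $j$ has $t_j^a\le\frac92D^a$ for all $a$. Summing over $a$ and using (14) gives (5).

For (6), take the partition defined by any $K+1$ centers and let $Y$ be the cluster mean. If $Y$ has fewer than $K+1$ values, then $\mathrm{MSE}_X(K)\le\mathrm E\|X-Y\|^2$. Otherwise apply (3) and (5).

For sharpness use the mixture at the end of the preceding proof, placed on a line in $\mathbf R^p$. Let $Y=\pm9/8$ on the outer thirds of $[-3/2,3/2]$, let $Y=0$ on the middle third, and let $Y=X$ at the point masses. The error is $1/4+2/64=9/32$. The cheapest merger tends to $81/64$ as $m\to\infty$, so the ratio tends to $2/9$. □

**Proof of the Corollary.** The quantity $\mathrm{MSE}_X(k)^{1/2}$ is the quadratic Wasserstein distance from the law of $X$ to the set of laws with at most $k$ atoms. The empirical distribution converges almost surely in this distance, so $W_k/n\to\mathrm{MSE}_X(k)$.

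Let $k>K$. If $\mathrm{MSE}_X(k)>0$, then $W_{k-1}/W_k$ has a limit below $\theta$, by (6), or by (1) and (4) when $p=1$. If $\mathrm{MSE}_X(k)=0$, then $\mathrm{MSE}_X(k-1)=0$ by (6), and so $W_{k-1}=0$. In both cases $k$ is eventually not selected. Under the additional assumption, $W_{K-1}>\theta W_K$ for all large $n$. □
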